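# Testing a Fixed-Order Bayesian Observer's Prior in Sequence Learning Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian models of sequence learning often give the observer a Dirichlet prior. Can that assumption be checked from her guesses? Uppal, Ferdinand and Marzen used infinitely many identical observers, or "clones", to infer a strategy within a parametric family. We determine how many clones are needed when the rival prior is arbitrary. Our observers are Bayesian over binary Markov chains of a fixed order $R$, and they guess by probability matching. The task is to tell a given symmetric Dirichlet prior from every prior whose law for the first $T$ symbols is at total variation distance at least $\varepsilon$, where $\varepsilon\le 1/2$. For sufficiently large $T$, the number of clones required is of order $\varepsilon^{-2}\sqrt{2^R\log T}$, with constants depending only on the concentration parameter. The upper bound uses stimuli of length $T$ drawn in advance. The lower bound holds even if sessions are infinitely long and stimuli respond to the guesses. In particular, no finite number of clones suffices for all $T$.

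**Keywords:** prediction; Bayesian models; sequence learning; goodness of fit; lower bounds

## 1. Introduction

Bayesian models explain behavior by combining a prior with data [1]. A standing objection is that the modeler chooses the prior, and can choose it to fit almost anything [2]. One answer is to treat the prior as a hypothesis and test it.

Uppal, Ferdinand and Marzen [3] studied what can be inferred about an observer who predicts a binary sequence. Building on [4], they modeled her as a Bayesian learner of Markov chains with a Dirichlet prior. They gave a consistency theorem for infinitely many clones, and found in simulations that one observer reveals her model class but not her parameters. Their argument relies on the strategies having finitely many parameters. Their appendix notes that a richer prior would weaken the theorem, and leaves the choice of prior as an empirical question.

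Several other lines of work bear on that question. Paninski [5] gave nonparametric methods for estimating a prior from Bayes-optimal behavior. Aubert et al. [6] proved limits on estimating a learning rate from one learner. A basic obstacle in the Bayesian case is that observers with mutually absolutely continuous priors come to agree as data accumulate [7].

The closest quantitative results come from distribution testing with conditional samples [8,9]. Adar, Fischer and Levi [8] test a distribution on $\{0,1\}^T$ against a reference using $\tilde O(T/\varepsilon^2)$ next-symbol samples at chosen prefixes. A clone can supply such a sample, so their theorem gives a test with $\tilde O(T/\varepsilon^2)$ clones for arbitrary predictors. That literature counts individual samples. In a learning experiment, a participant supplies a whole session but can never be returned to her prior, so we count participants.

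We show that, for binary Bayesian observers of fixed order $R$ and for large $T$, the number of clones needed to test a symmetric Dirichlet prior is of order

$$\frac{\sqrt{2^R\log T}}{\varepsilon^2}.\tag{1}$$

No smoothness or independence is assumed of the rival prior. To our knowledge, neither a sublogarithmic upper bound nor a diverging lower bound was known for this problem.

## 2. Background

### 2.1. The Observers

Fix $R\ge0$ and let $D=2^R$. The *context* at time $n$ consists of the last $R$ symbols of the stimulus $x_1,\dots,x_n$, padded with zeros at the start. A vector $\theta\in[0,1]^D$ defines a Markov chain $P_\theta$ that emits 1 in context $c$ with probability $\theta_c$.

A *prior* is any probability measure $\mu$ on $[0,1]^D$ that gives positive mass to the open cube. It defines the law $P_\mu=\int P_\theta\,d\mu(\theta)$. After $n$ symbols, an observer with prior $\mu$ guesses 1 with probability

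$$q_n=P_\mu(x_{n+1}=1\mid x_1,\dots,x_n),$$

using fresh randomness for each guess. This class includes observers who couple different contexts and observers who average over orders up to $R$. It also includes logistic models with fixed weights on the last $R$ symbols, whose priors are point masses.

The null hypothesis is the Dirichlet prior $\mu_0=\mathrm{Beta}(\kappa,\kappa)^{\otimes D}$, with $\kappa>0$. We write $P_0$ for its law. Suppose that by time $n$, context $c$ has been followed by $n_c$ symbols, of which $S_c$ were ones. Put

$$s_n^c=n_c+2\kappa,\qquad \ell_n^c=\frac{S_c+\kappa}{s_n^c},\qquad v_n^c=\ell_n^c(1-\ell_n^c).$$

We drop the superscript when $c$ is the current context. The Dirichlet observer guesses 1 with probability $\ell_n$. At a fixed order, this is the rule in Equation (6) of [3] with $\kappa=(\alpha-1)/\beta$, and the rule in each term of their Equation (10) with $\kappa=\alpha/\beta$. Departures from it are measured by

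$$d_n=q_n-\ell_n,\qquad \Delta_n=d_n/\sqrt{v_n}.$$

### 2.2. The Experiment

The experimenter has $N$ clones with the same prior. On each trial, one clone makes one guess and is then shown her next symbol. Different clones may see different stimuli. An experiment is *open-loop* if all stimuli are drawn before any guess is made. In a *closed-loop* experiment, the choice of clone and symbol may depend on all guesses so far.

Let $\mathrm{dist}_T(\mu)$ be the total variation distance between the laws of $x_1,\dots,x_T$ under $P_\mu$ and $P_0$. A test *succeeds* if it accepts $\mu_0$ with probability at least $2/3$, and rejects each $\mu$ with $\mathrm{dist}_T(\mu)\ge\varepsilon$ with probability at least $2/3$.

Throughout, $0<\varepsilon\le1/2$ and logarithms are natural unless marked. "Large $T$" means $T\ge T_0(R,\kappa,\varepsilon)$.

## 3. Results

We first show that two weighted averages per dyadic block of visits to each context capture any substantial departure from the Dirichlet rule. We then turn this fact into a test. Finally, we construct priors that defeat every experiment with substantially fewer clones.

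In Sections 3.1 and 3.2, $C$ denotes a constant that may depend on $R,\kappa,\varepsilon$, but not on $\mu$ or $T$.

### 3.1. A Departure from the Dirichlet Rule Survives Averaging

For an arbitrary predictor, the deviations $d_n$ could change sign so often that averages miss them. A Bayesian observer is constrained by the following fact. Define

$$Z_n^c=s_n^c\big(E_\mu[\theta_c\mid x_1,\dots,x_n]-\ell_n^c\big).$$

Given $\theta$, the process $s_n^c\theta_c-S_c-\kappa$ is a martingale. Its conditional expectation given the stimulus so far is $Z_n^c$, so **$Z^c$ is a martingale under $P_\mu$**. When $c$ is the current context, $Z_n^c=s_nd_n$. This uses the linearity of conjugate posterior means [10], and $Z^c$ is a discrete analogue of Föllmer's drift [11].

Stimuli will be drawn from $P_0$, so we must compare the two laws. Under $P_0$, each $\ell_n^c$ is the posterior mean of $\theta_c$ and converges almost surely to a point of $(0,1)$. Call time $n$ *regular* if, for every $c$,

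$$v_i^c\ge\eta\quad(i\le n),\qquad v_j^c\le2v_i^c\quad(n_0\le i\le j\le n).$$

Fix $\eta\in(0,1/4]$ and $n_0$ so that all times are regular with $P_0$-probability at least $1-\varepsilon/4$. Regularity can be read off from the stimulus.

Let $\Lambda_n(\theta)=P_\theta(x_1,\dots,x_n)/P_0(x_1,\dots,x_n)$, and define

$$W_n=\int\Lambda_n\,d\mu,\qquad V_n=\int\Big(1+\sum_c s_n^c(\theta_c-\ell_n^c)^2\Big)\Lambda_n\,d\mu .$$

Thus $W_n$ is the likelihood ratio of $P_\mu$ to $P_0$. Jensen's inequality gives

$$W_n\big(1+(Z_n^c)^2/s_n^c\big)\le V_n.\tag{2}$$

**Lemma 1.** *There is $K=K(R,\kappa,\varepsilon)$ such that, for every prior, $V_0\le K$ and*

$$P_0(V_n>K\text{ at some regular time }n)\le\varepsilon/4.$$

*Moreover, $V_{n+1}\le CV_n$ whenever $n$ is regular.*

The proof is in Appendix A. Let $\tau$ be the first time $n$ at which $n=T$, or $n$ is not regular, or $V_n>K$, or $W_n\notin(1/2,2)$. By (2) and Lemma 1,

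$$(Z_n^c)^2\le2Ks_n^c\quad(n<\tau),\qquad W_n\le V_n\le C\quad(n\le\tau).\tag{3}$$

Number the visits to context $c$ as $0,1,2,\dots$. For $k\ge0$, the *block* $B_{c,k}$ consists of the times of visits $2^k-1,\dots,2^{k+1}-2$. A visit that never occurs is assigned time $\infty$. On this block, $s_n$ is within a constant factor of $2^k$. At most

$$M=D(1+\log_2T)$$

blocks begin before time $T$.

For a completed block $B$, let $\varphi_B$ and $\psi_B$ be the unit vectors proportional to $(1/(s_n\sqrt{v_n}))_{n\in B}$ and $(s_n\sqrt{v_n})_{n\in B}$. Set

$$\xi_B=\big(\langle\Delta,\varphi_B\rangle,\langle\Delta,\psi_B\rangle\big),\qquad Q_n=\sum_{B\subset[0,n)}|\xi_B|^2.$$

We also need the largest partial sum within a block,

$$\Gamma=\max_{c,\,k,\;j\le\tau}\ 2^{k/2}\Bigg|\sum_{n\in B_{c,k},\ n<j}\frac{d_n}{s_nv_n}\Bigg|.\tag{4}$$

Before $\tau$ we have $d_n^2\le2K/s_n$ and $v_n\ge\eta$, so $\Gamma\le C$.

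**Lemma 2.** *There is $C_1=C_1(R,\kappa,\varepsilon)>0$ such that, for every prior and every stopping time $\nu\le\tau$,*

$$E_0(W_\nu-1)^2\le12\,E_0Q_\nu+C_1E_0\Gamma.$$

**Proof.** Under $P_0$, $W$ is a martingale whose next increment has conditional variance $W_n^2\Delta_n^2$. Since $W_n<2$ before $\tau$,

$$E_0(W_\nu-1)^2\le2E_\mu\sum_{n<\nu}\Delta_n^2.\tag{5}$$

Define

$$X_{c,k}=\sum_{n\in B_{c,k},\ n<\nu}\frac{d_n}{s_nv_n},\qquad Y_{c,k}=2^{-k-1}\sum_{j\in B_{c,k+1}}Z^c_{j\wedge\nu}.$$

Visit times are stopping times. For visits $n<j$ with $n<\nu$, optional stopping shows that the $P_\mu$-expectation of $Z^c_{j\wedge\nu}$ given the history at $n$ is $s_nd_n$. Therefore

$$E_\mu\sum_{n<\nu}\Delta_n^2=E_\mu\sum_{c,k}X_{c,k}Y_{c,k}.\tag{6}$$

Fix $k_0\ge1$ with $2^{k_0}-1\ge n_0$. Suppose that $k\ge k_0$ and that $B'=B_{c,k+1}$ is completed before $\nu$. For $n\in B=B_{c,k}$ and $j\in B'$, we have $s_j\le6s_n$ and $v_j\le2v_n$. Hence

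$$|X_{c,k}Y_{c,k}|\le 2^{-k-1}\,2^{k/2}\,2^{(k+1)/2}\,6\sqrt2\;|\langle\Delta,\varphi_B\rangle\langle\Delta,\psi_{B'}\rangle|\le3\langle\Delta,\varphi_B\rangle^2+3\langle\Delta,\psi_{B'}\rangle^2.$$

These terms sum to at most $3Q_\nu$. Each summand of $Q_\nu$ is determined at a time $n<\nu$, where $W_n<2$. Thus $E_\mu Q_\nu\le2E_0Q_\nu$.

For each context, at most $k_0+2$ other terms of (6) are nonzero. Each has $|X_{c,k}|\le2^{-k/2}\Gamma$. It also has $W_\nu|Y_{c,k}|\le C2^{k/2}$. For visits $j<\nu$ this follows from (3), and for $j\ge\nu$ it follows from $W_\nu|Z_\nu^c|\le V_\nu\sqrt{s_\nu^c}$. Changing measure at time $\nu$ bounds the total contribution of these terms by $CE_0\Gamma$. Substituting into (5) proves the lemma. □

The coefficient of $E_0Q_\nu$ is an absolute constant. All dependence on $R,\kappa,\varepsilon$ falls on $\Gamma$, which will be cheap to measure. Put

$$b=\frac{\varepsilon^2}{256\,C_1},\qquad t_h=\frac{3^h\varepsilon}{2500}.$$

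**Lemma 3.** *If $\mathrm{dist}_T(\mu)\ge\varepsilon$, then at least one of the following holds:*

*(a) $E_0\Gamma>b$;*

*(b) $P_0(Q_\tau\ge t_h^2)\ge4^{-h}$ for some integer $h\ge1$ with $t_h\le1$.*

**Proof.** Let $U=\min(|W_\tau-1|,1)$. If $\tau=T$ or $W_\tau\notin(1/2,2)$, then $(1-W_T)_+\le2U$. The other two reasons for stopping have total probability at most $\varepsilon/2$. Since $\mathrm{dist}_T(\mu)=E_0(1-W_T)_+$, we obtain $E_0U\ge\varepsilon/4$.

We now use Lenglart's stopping argument [12]. For $t>0$, let

$$\nu=\tau\wedge\inf\{n:Q_{n+1}>t^2\}.$$

This is a stopping time because $Q_{n+1}$ is known at time $n$. Moreover, $Q_\nu\le\min(Q_\tau,t^2)$, and $\nu=\tau$ when $Q_\tau\le t^2$. Lemma 2 and Markov's inequality give

$$P_0(U>t)\le13\,E_0\min(Q_\tau/t^2,1)+\min(C_1E_0\Gamma/t^2,1).$$

Integrating over $0<t<1$ yields

$$\varepsilon/4\le26\,E_0\min(\sqrt{Q_\tau},1)+2\sqrt{C_1E_0\Gamma}.$$

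If (a) fails, then $E_0\min(\sqrt{Q_\tau},1)\ge\varepsilon/208$. If (b) also fails, the same expectation is at most

$$t_1+\sum_{h\ge1}4^{-h}t_{h+1}=12t_0<\varepsilon/208,$$

a contradiction. □

### 3.2. With Few Clones, the Prior Can Be Tested

Case (a) calls for a scan over blocks, and case (b) for a quadratic statistic of the kind standard in goodness-of-fit testing [13]. We divide the clones among the levels $h$ in the manner of Levin's work investment strategy (see [14]).

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. For every $R,\kappa,\varepsilon$ and all large $T$, an open-loop experiment with $T$ trials per clone and at most*

$$C_*\,\varepsilon^{-2}\sqrt{2^R\log T}$$

*clones rejects every prior with $\mathrm{dist}_T(\mu)\ge\varepsilon$ with probability at least $0.9$. It accepts $\mu_0$ with probability at least $0.9$. The same acceptance guarantee holds for every prior with $\sum_{n<T}d_n^2\le\zeta$ on all stimuli, for some $\zeta=\zeta(R,\kappa,\varepsilon)>0$.*

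**Proof.** Call a prior *near-null* if it satisfies the last condition. We draw all stimuli independently from $P_0$, use only guesses made at regular times, and reject if either of two tests rejects. Given the stimuli, all guesses are independent. Subtracting $\ell_n$ from the mean guess of a group of clones gives an unbiased estimate of $d_n$.

*The scan test.* In case (a), the bound $\Gamma\le C$ gives $P_0(\Gamma>b/2)\ge b/(2C)$. Draw enough stimuli that, in this case, one of them has $\Gamma>b/2$ with probability at least $0.99$. Their number does not depend on $T$.

Show each stimulus to $m$ clones. Estimate all the scaled partial sums in (4), with the range extended to all regular times before $T$. Their coefficients are at most $C2^{-k/2}$. By Hoeffding's maximal inequality, the probability of an error of at least $b/8$ within a given block is at most $2e^{-m/C}$. Thus $m=\lceil C\log M\rceil$ makes all errors smaller than $b/8$ with probability at least $0.99$.

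Reject if some estimate exceeds $b/4$ in absolute value. In case (a), this happens with probability at least $0.98$. For a near-null prior, Cauchy–Schwarz bounds every true sum by $C\sqrt\zeta$. We choose $\zeta$ to make this at most $b/8$, and rejection then has probability at most $0.01$.

*The quadratic test.* For each $h\ge1$ with $t_h\le1$, draw $3\cdot4^h$ stimuli. Show each to two groups of

$$m_h=\big\lceil1000\,(2.1)^h\sqrt M/t_h^2\big\rceil$$

clones. The groups give independent unbiased estimates $\hat\xi_B,\hat\xi'_B$ of each $\xi_B$. For each stimulus, sum the products $\hat\xi_B\cdot\hat\xi'_B$ in the order in which blocks are completed. Reject if some partial sum exceeds $t_h^2/2$.

Given the stimulus, these products are independent with means $|\xi_B|^2$. Let $\rho_B=\max_{n\in B}q_n(1-q_n)/v_n$. Each coordinate of $\hat\xi_B$ has variance at most $\rho_B/m_h$, so

$$\mathrm{Var}(\hat\xi_B\cdot\hat\xi'_B)\le4\rho_B|\xi_B|^2/m_h+4\rho_B^2/m_h^2.$$

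We always have $\rho_B\le1/\eta$, and $\rho_B\le2$ if $|d_n|\le\eta$ throughout $B$. For a near-null prior with $\zeta\le\eta^2$, the latter holds in every block. For any prior, (3) shows that it holds in all but $C$ of the blocks completed before $\tau$. In both situations, for large $T$, a partial sum with mean $Q$ has variance at most

$$\frac{4Q}{\eta m_h}+\frac{20M}{m_h^2}.\tag{7}$$

For a near-null prior, $Q\le2\zeta/\eta$, which we may assume is at most $t_0^2/4$. The number of stimuli is independent of $T$, and each $m_h\to\infty$. Kolmogorov's maximal inequality and (7) bound the total rejection probability by

$$\sum_{h\ge1}3\cdot4^h\,\frac{320}{10^6(4.41)^h}+o(1)\le0.01+o(1).$$

In case (b), some stimulus at level $h$ has $Q_\tau\ge t_h^2$ with probability at least $1-e^{-3}$. Given that stimulus, $\tau$ is fixed. By Chebyshev's inequality and (7), the partial sum at $\tau$ exceeds $Q_\tau/2$ except with probability $80/10^6+o(1)$. The $o(1)$ terms are uniform in $\mu$. The test examines every partial sum, so it does not need to know $\tau$.

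Lemma 3 now gives the claimed error probabilities. The number of clones is at most

$$6000\,\frac{\sqrt M}{t_0^2}\sum_{h\ge1}\Big(\frac{8.4}{9}\Big)^h+C\log M.$$

The series converges, and the second term is negligible for large $T$. □

The concentration parameter need not be known.

**Corollary 1.** *Let $\mathcal K\subset(0,\infty)$ be a compact interval. For $T\ge T_0(R,\mathcal K,\varepsilon)$, a two-stage experiment with at most $2C_*\varepsilon^{-2}\sqrt{2^R\log T}$ clones accepts each Dirichlet prior with $\kappa\in\mathcal K$ and rejects each prior at $T$-symbol distance at least $\varepsilon$ from all of them. Both error probabilities are at most $0.2$.*

**Proof.** Since $|\partial\ell_n/\partial\kappa|\le1/s_n$, the rules for $\kappa,\kappa'\in\mathcal K$ have total squared difference $O((\kappa-\kappa')^2)$ on every stimulus, uniformly in $T$. The test for $\kappa'$ therefore accepts all parameters in a neighborhood of $\kappa'$ that does not depend on $T$. Cover $\mathcal K$ by finitely many such neighborhoods.

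After a single 0, the Dirichlet observer guesses 1 with probability $\kappa/(1+2\kappa)$. A bounded number of clones thus estimates $\kappa$ well enough to select a neighborhood containing it with probability $0.9$. Run that neighborhood's test on fresh clones. A prior far from the whole family is rejected with probability at least $0.9$ whichever test is selected. □

### 3.3. With Fewer Clones, No Choice of Stimuli Is Enough

We spread a small perturbation over about $\log T$ scales in each context. Whatever a clone is shown, she is sensitive to a given scale only during a limited part of her session.

In this subsection and Appendix B, $C$ depends only on $\kappa$. Choose an integer $r\ge1$ such that $I=[4^{-r},1-4^{-r}]$ has $\mathrm{Beta}(\kappa,\kappa)$ mass at least $0.9$. Put

$$g_j(u)=\sin(2\pi4^{r+j}u)\,\mathbf 1_I(u),\qquad J=\Big\lfloor\frac{\log T}{6}\Big\rfloor,\qquad\delta=\frac{16\varepsilon}{\sqrt{DJ}}.$$

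Each $g_j$ vanishes at the endpoints of $I$ and has Lipschitz constant at most $C4^j$. For signs $\sigma\in\{\pm1\}^{D\times J}$, define a prior by the Riesz product [15]

$$d\mu_\sigma\ \propto\ \prod_c\prod_{j=1}^J\big(1+\delta\sigma_{cj}g_j(\theta_c)\big)\,d\mu_0.$$

The next two lemmas are proved in Appendix B.

**Lemma 4.** *For large $T$, every $\sigma$ satisfies $\mathrm{dist}_T(\mu_\sigma)\ge\varepsilon$.*

To describe the guesses, set

$$\omega_j(s)=\min\Big(\frac{4^j}{\sqrt s},\frac{\sqrt s}{4^j}\Big),\qquad\lambda(s)=\min\Big(1,\frac{4^J}{\sqrt s}\Big).$$

With $s$ ranging over $2\kappa,2\kappa+1,\dots$, direct summation gives

$$\sum_{j=1}^J\omega_j(s)\le C\lambda(s),\qquad\sum_s\frac{\omega_j(s)}s\le C,\qquad\sum_s\frac{\lambda(s)^2}{s}\le CJ.\tag{8}$$

**Lemma 5.** *Suppose $\delta$ is below a constant depending only on $\kappa$. After any stimulus, with current context $c$ and $s=s_n$, the observer with prior $\mu_\sigma$ satisfies*

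$$\Big|\sqrt s\,\Delta_n-\delta\sum_{j=1}^J\sigma_{cj}e_j\Big|\le C\delta^2\lambda(s),\qquad|e_j|\le C\omega_j(s).$$

*The coefficients $e_j$ depend on the stimulus but not on $\sigma$.*

**Theorem 2.** *For every $R,\kappa,\varepsilon$ and all large $T$, the following holds. For any experiment on $N$ clones, including a closed-loop experiment with infinitely long sessions, there is a prior $\mu$ with $\mathrm{dist}_T(\mu)\ge\varepsilon$ and*

$$\Pr(\text{reject}\mid\mu)-\Pr(\text{reject}\mid\mu_0)\le C(\kappa)\,\frac{N\varepsilon^2}{\sqrt{2^R\log T}}.$$

*Hence a successful test needs at least $\varepsilon^{-2}\sqrt{2^R\log T}/(3C(\kappa))$ clones.*

**Proof.** As usual in testing lower bounds [13], choose the signs uniformly at random. Condition on the experimenter's private randomness, and first consider a finite number of trials. Let $\mathbb P_\sigma$ and $\mathbb P_0$ be the laws of the transcript, and let $\bar{\mathbb P}$ be the average of the $\mathbb P_\sigma$.

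The Kullback–Leibler divergence of a guess from its null law is at most $\Delta_n^2$. By Lemma 5 and (8), this is at most $C\delta^2\lambda(s)^2/s$. Whatever the design, each clone guesses at most once at each pair $(c,s)$. The chain rule and (8) give

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le CN\delta^2DJ.$$

The same bound therefore holds for the mutual information $\mathcal I$ between $\sigma$ and the transcript.

Let $\bar\sigma_{cj}$ be the posterior mean of $\sigma_{cj}$ at the end of the experiment. Let $\sigma^*_{cj}$ be the largest absolute value that this posterior mean takes during the experiment. By Pinsker's inequality, the information about $\sigma_{cj}$ alone is at least $E\bar\sigma_{cj}^2/2$. The signs are independent, so these individual informations sum to at most $\mathcal I$. Doob's inequality now gives

$$\sum_{c,j}E(\sigma^*_{cj})^2\le4\sum_{c,j}E\bar\sigma_{cj}^2\le8\,\mathcal I\le CN\delta^2DJ.\tag{9}$$

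Under $\bar{\mathbb P}$, the probability that the next guess is 1 is the posterior mean of $q_n$. By Lemma 5, (8) and Cauchy–Schwarz, the divergence of that guess from its null law is at most

$$\big(E[\Delta_n\mid\text{transcript so far}]\big)^2\le\frac Cs\Big(\delta^2\sum_j\omega_j(s)(\sigma^*_{cj})^2+\delta^4\lambda(s)^2\Big).$$

Sum over the clones and all pairs $(c,s)$. By (8) and (9),

$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le CN\delta^2\sum_{c,j}E(\sigma^*_{cj})^2+CN\delta^4DJ\le CN^2\delta^4DJ\le\frac{CN^2\varepsilon^4}{DJ}.$$

This bound does not depend on the number of trials. It extends to infinite transcripts, since divergence is the limit of the divergences of finite initial segments.

Pinsker's inequality bounds the difference in rejection probability, averaged over $\sigma$, by $CN\varepsilon^2/\sqrt{DJ}$. The bound persists after averaging over the private randomness. Some $\sigma$ therefore satisfies it, and Lemma 4 completes the proof. □

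## 4. Discussion

Theorems 1 and 2 establish (1) for large $T$, up to constants depending only on $\kappa$. The quantity under the square root is familiar. For a regular model with $D$ parameters, the predictive information grows as $(D/2)\log T$ [16], and the number of clones scales as its square root. The factor $2^{R/2}$ gives an exact exponent, for this testing problem, to the exponential cost of complexity discussed in [3].

The growth with $T$ comes from not knowing the rival prior. Feeding a clone her own guesses produces a sample from $P_\mu$, so $O(\varepsilon^{-2})$ clones distinguish any one specified rival from $\mu_0$. Against all rivals, take $\varepsilon=1/2$ and let $T\to\infty$ in Theorem 2. For any experiment with finitely many clones, some priors at distance at least $1/2$ from $\mu_0$ are rejected barely more often than $\mu_0$ itself, with an excess as small as we like. These priors even have positive Lipschitz densities relative to $\mu_0$. An unbounded supply of clones, which [3] assumed, is thus necessary for a uniform guarantee outside the parametric family.

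The null observer here has a fixed order. Observers who average over orders up to $R$ are covered as alternatives, but we have not treated a null that selects or averages over orders. The parameter $\beta$ enters as a weight on counts, as it does in the formulas of [3], and not as random deletion of symbols. We also assume exact clones and exact probability matching. Finally, the constants are large and $T_0$ is not explicit, so the theorems give a scaling law and do not prescribe a sample size for a session of a few hundred trials.

## Appendix A. Control of the Likelihood Ratio

**Proof of Lemma 1.** Clearly $V_0\le1+2\kappa D$. Suppose $n$ is regular. Then $\Lambda_{n+1}\le\Lambda_n/\eta$. In the next step only one $s^c$ changes, by 1, and the corresponding $\ell^c$ changes by at most $1/s^c$. It follows that $V_{n+1}\le CV_n$.

At a regular time, the quantities $s^c$ are comparable. To see this, let symbol $x$ lead from $c$ to $c'$. The number of times $x$ has followed $c$ is at least $\eta s^c-\kappa$. All but possibly the last of these were followed by a further symbol. Thus $s^{c'}+1\ge\eta s^c$, and so $s^c\le Cs^{c'}$. Any context can be reached from any other in $R$ steps, giving $\max_cs^c\le Cs$, where $s=\min_cs^c$.

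The factor of $\Lambda_n$ belonging to context $c$ satisfies

$$\frac{\mathrm B(\kappa,\kappa)\,\theta_c^{S_c}(1-\theta_c)^{n_c-S_c}}{\mathrm B(S_c+\kappa,\,n_c-S_c+\kappa)}\le C\sqrt{s^c}\,e^{-s^c(\theta_c-\ell^c)^2}.$$

This is immediate for bounded $n_c$. For large $n_c$, the frequency $f=S_c/n_c$ lies in $[\eta/2,1-\eta/2]$ and within $C/n_c$ of $\ell^c$. Stirling's formula and Pinsker's inequality bound the left side by $C\sqrt{n_c}\,e^{-2n_c(\theta_c-f)^2}$, which implies the claim.

Let $\mathcal M\mu$ be the Hardy–Littlewood maximal function of $\mu$ on $\mathbb R^D$. We use two standard facts [17]. The set $\{\mathcal M\mu>u\}$ has Lebesgue measure at most $C/u$. Also, the convolution of $\mu$ with a nonnegative radially decreasing kernel is at most $\mathcal M\mu$ times the integral of the kernel.

If $n$ is regular and $\theta'$ satisfies

$$\sum_cs^c(\theta'_c-\ell^c)^2\le D/2,\tag{A1}$$

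the preceding estimates give

$$V_n\le C\int s^{D/2}e^{-s|\theta-\theta'|^2/4}\,d\mu(\theta)\le C\,\mathcal M\mu(\theta').$$

We finish with an argument in the style of Burkholder, Gundy and Silverstein [18]. Generate the stimulus by first drawing $\theta'$ from $\mu_0$. Given the history, the left side of (A1) has mean $\sum_cs^cv^c/(s^c+1)\le D/4$. Hence (A1) has conditional probability at least $1/2$. Applying this at the first regular time with $V_n>K$ gives

$$P_0(V_n>K\text{ at some regular time})\le2\,\mu_0(\mathcal M\mu>K/C).$$

Since $\mu_0$ is absolutely continuous, the right side tends to zero as $K\to\infty$, uniformly in $\mu$. □

## Appendix B. Estimates for the Perturbed Priors

We begin with an oscillation bound. Let $0\le k\le J$, and let $a_j$ be complex numbers with $|a_j|\le a\le1$. Put

$$H=\prod_{k<j\le J}(1+a_jg_j),\qquad H_1=\sum_{k<j\le J}a_jg_j.$$

For every Lipschitz function $f$ on $I$,

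$$\Big|\int_If\,(H-1)\Big|\le Ca4^{-k}\int_I|f'|,\qquad\Big|\int_If\,(H-1-H_1)\Big|\le Ca^24^{-k}\int_I|f'|.\tag{A2}$$

Indeed, consider a product of distinct $g_i$ with largest index $j$. On $I$, it is a trigonometric polynomial whose coefficients have absolute sum at most 1. Its frequencies are multiples of $4^r$ of modulus at least $\frac23 4^{r+j}$. It therefore has a primitive that vanishes at both ends of $I$ and is bounded by $C4^{-j}$.

In the expansion of $H$, such products have total weight at most $a(1+a)^{j-k-1}$. Those with two or more factors have total weight at most $a((1+a)^{j-k-1}-1)$. Integrating by parts and summing over $j>k$ proves (A2). The same argument gives $|\int_Ifg_j|\le C4^{-j}\int_I|f'|$.

**Proof of Lemma 4.** Let $T\to\infty$ along an arbitrary sequence of sign arrays. We use the Salem–Zygmund argument for lacunary sums [19]. Under $\mu_0$, condition on $\theta_c\in I$, and put

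$$G=J^{-1/2}\sum_j\sigma_{cj}g_j(\theta_c).$$

The conditional density of $\theta_c$ is smooth and bounded. The functions $g_j^2-1/2$ are orthogonal on $I$, so $J^{-1}\sum_jg_j^2\to1/2$ in probability. For fixed real $t$,

$$e^{itG}=\prod_j\Big(1+\frac{it\sigma_{cj}g_j}{\sqrt J}\Big)\exp\Big(-\frac{t^2}{2J}\sum_jg_j^2+o(1)\Big).$$

The product has modulus at most $e^{t^2/2}$, and its mean tends to 1 by (A2). Thus $G$ converges in law to $\mathcal N(0,1/2)$.

Let $w=d\mu_\sigma/d\mu_0$. By (A2), its normalizing constant tends to 1. Condition on which coordinates lie in $I$, and let $f$ be their fraction. Expanding the logarithm and using independence of the contexts, we find that $\log w$ converges in law to $\mathcal N(-u/2,u)$, where $u=128\varepsilon^2f$. The conditional mean of $(1-w)_+$ therefore tends to $2\Phi(\sqrt u/2)-1$, where $\Phi$ is the standard normal distribution function.

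By Markov's inequality, $f\ge1/2$ with probability at least $0.8$. Since $4\varepsilon\le2$, concavity of $\Phi$ on $[0,\infty)$ gives

$$\liminf E_0(1-w(\theta))_+\ge0.8\,(2\Phi(4\varepsilon)-1)\ge1.5\,\varepsilon.\tag{A3}$$

It remains to pass from $\theta$ to $T$ symbols. Let $\hat\theta_c$ be the mean of the first $\lceil\sqrt T\rceil$ symbols that follow context $c$. Let $F$ be the event that all these symbols appear by time $T$. The ergodic theorem gives $P_0(F)\to1$, and we have $E_0|\hat\theta_c-\theta_c|\le T^{-1/4}$.

In each coordinate, $w$ has Lipschitz constant at most $C4^J(1+\delta)^{DJ}$, which is at most $T^{0.24}$ for large $T$. Hence $E_0|w(\hat\theta)-w(\theta)|\to0$. The event $A=F\cap\{w(\hat\theta)<1\}$ depends only on the first $T$ symbols, and

$$P_0(A)-P_{\mu_\sigma}(A)=E_0[(1-w(\theta))\mathbf 1_A]\ge E_0(1-w(\theta))_+-E_0|w(\hat\theta)-w(\theta)|-(1-P_0(F)).$$

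By (A3), this exceeds $\varepsilon$ for large $T$. The sequence of sign arrays was arbitrary, so the conclusion is uniform in $\sigma$. □

**Proof of Lemma 5.** Drop the indices $c$ and $n$. Let $p$ be the density of $\mathrm{Beta}(s\ell,s(1-\ell))$, and write $z=\sqrt s\,|\theta-\ell|$. Both Beta parameters are at least $\kappa$. Stirling's formula, Pinsker's inequality and differentiation give

$$p\le C\sqrt{sv}\,e^{-2z^2},\qquad|p'|\le C\sqrt s\,(1+z)\,p\qquad\text{on }I.$$

Let $I^*=[0,1]$ if $\ell\in I$, and $I^*=I$ otherwise. Then

$$\int_{I^*}e^{4z}p\le C\sqrt v.\tag{A4}$$

For $\ell\notin I$, this follows from the pointwise bound. For $\ell\in I$, $v$ is bounded below, and we use the sub-Gaussian bound $\int e^{t(\theta-\ell)}p\le e^{t^2/(8(s+1))}$, valid for all real $t$ [20].

Let $k$ be the number of $j\in\{1,\dots,J\}$ with $4^j\le\sqrt s$. Both the prior and the likelihood factor over contexts. The posterior density of the current coordinate is therefore proportional to $pLH$, where

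$$L=\prod_{j\le k}\frac{1+\delta\sigma_jg_j(\theta)}{1+\delta\sigma_jg_j(\ell)},\qquad H=\prod_{j>k}(1+\delta\sigma_jg_j(\theta)).$$

Their linear parts are

$$L_1=\delta\sum_{j\le k}\sigma_j\big(g_j(\theta)-g_j(\ell)\big),\qquad H_1=\delta\sum_{j>k}\sigma_jg_j(\theta).$$

Write $\lambda=\lambda(s)$. The Lipschitz constants of $g_1,\dots,g_k$ sum to at most $C\lambda\sqrt s$. For small $\delta$, it follows that $|\log L|\le C\delta\lambda z\le z$ and $|\log L-L_1|\le C\delta^2\lambda z$. Consequently,

$$|L-1|\le C\delta\lambda e^{2z},\qquad|L'|\le C\delta\lambda\sqrt s\,e^z,\qquad|L-1-L_1|\le C\delta^2\lambda e^{2z}.$$

Both $L-1$ and $L_1$ vanish outside $I^*$.

Let $\chi$ be either 1 or $\sqrt s\,(\theta-\ell)$. Integrate the identity

$$LH=1+L_1+H_1+(L-1-L_1)+(H-1-H_1)+(L-1)(H-1)$$

against $\chi p$. By (A4), the first remainder contributes at most $C\delta^2\lambda\sqrt v$.

The other two remainders vanish if $k=J$. If $k<J$, they are supported on $I$, and we have $\lambda=1$ and $4^{-k}\le4/\sqrt s$. The bounds above give

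$$\int_I|(\chi p)'|\le C\sqrt{sv},\qquad\int_I|((L-1)\chi p)'|\le C\delta\sqrt{sv}.$$

By (A2), each of these remainders also contributes at most $C\delta^2\lambda\sqrt v$. We conclude that

$$\int\chi pLH=\int\chi p+\delta\sum_j\sigma_jb_j(\chi)+O(\delta^2\lambda\sqrt v).\tag{A5}$$

Here $b_j(\chi)=\int\chi p\,(g_j-g_j(\ell))$ for $j\le k$, and $b_j(\chi)=\int\chi p\,g_j$ for $j>k$. In both cases

$$|b_j(\chi)|\le C\omega_j(s)\sqrt v.$$

For $j\le k$ this follows from the Lipschitz bound and (A4). For $j>k$ it follows by integration by parts.

Taking $\chi=1$ in (A5) and using (8) gives $\int pLH=1+O(\delta\lambda)$. For $\chi=\sqrt s\,(\theta-\ell)$, we have $\int\chi p=0$ and

$$\sqrt s\,\Delta_n=\frac{\int\chi pLH}{\sqrt v\int pLH}.$$

The lemma follows with $e_j=b_j(\chi)/\sqrt v$. □
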